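\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\EP}{EP}
\DeclareMathOperator{\inte}{int}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]

\title{Projected Solutions of Quasi-Equilibrium Problems\\ without Norm Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cotrina and Z\'u\~niga proved that a quasi-equilibrium problem in $\R^n$ has a projected solution under lower semicontinuity assumptions, provided that the feasible set is compact and the constraint map has relatively compact range. We extend their theorem to separable Banach spaces and to feasible sets and constraint sets that are neither bounded nor locally compact. Compactness is replaced by a Mosco-type condition on the family of constraint sets, a boundary condition, and a Kadec-type condition on the bifunction. In particular, asymptotic regularity can be removed from the existence result of Bianchi, Miglierina and Ramazannejad. In Hilbert spaces we also prove converses: we determine exactly the convex objective functions and the strictly monotone operators, within the usual continuity classes, for which projected solutions always exist.
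\bigskip

\noindent{\bf Keywords}: Quasi-equilibrium problem, Projected solution, Non-self map, Mosco convergence, Kadec--Klee property

\bigskip

\noindent{\bf MSC (2020)}: 49J40, 47H04, 47J20, 54C65
\end{abstract}

\section{Introduction}

Let $X$ be a real Banach space and $f:X\times X\to\R$ a bifunction. The \emph{equilibrium problem} of Blum and Oettli \cite{BO} on a set $A\subset X$ asks for a point of
\[
\EP(f,A)=\{z\in A:~f(z,y)\geq0\mbox{ for all }y\in A\}.
\]
In a \emph{quasi-equilibrium problem} the set moves with the unknown. For $C\subset X$ and $K:C\tos X$, the task is to
\begin{align}\label{QEP}
\mbox{find }x\in C\mbox{ such that }x\in\EP(f,K(x)).\tag{QEP}
\end{align}
If $K$ does not map $C$ into itself, it may have no fixed point at all. Following Aussel, Sultana and Vetrivel \cite{ASV} and Cotrina and Z\'u\~niga \cite{CZ}, one then looks for a \emph{projected solution}: a point $x\in C$ which is a nearest point of $C$ to some $z\in\EP(f,K(x))$.

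The main theorem of \cite{CZ}, Theorem 4.1 there, gives a projected solution when $X=\R^n$, $C$ is compact and convex, and $K(C)$ is relatively compact. As in the work of Cubiotti \cite{Cu}, the map $K$ is only lower semicontinuous, and a fixed point set, rather than the graph of $K$, is assumed to be closed. Castellani, Giuli and Latini \cite{CGL} later dispensed with the compactness of $C$ in finite dimension. Results in Banach spaces were obtained by Bueno and Cotrina \cite{BC} and by Castellani, Giuli, Milasi and Scopelliti \cite{CGMS}.

These infinite-dimensional arguments apply fixed point theorems on norm compact sets, which rules out constraint sets as simple as balls. There are versions in general topological spaces \cite{JCA}, but passing to the weak topology meets an obstacle: even the projection onto a Hilbert ball is not weakly continuous. The closest work that addresses this difficulty is due to Bianchi, Miglierina and Ramazannejad \cite{BMR}. They consider weakly compact sets, a Mosco continuous map $K$ and a bifunction of type $S_+$. Their result is conditional, since the sequence produced by their algorithm must be asymptotically regular. They guarantee this under a contraction hypothesis, and show that it can fail even in the plane.

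Our main result, Theorem \ref{main}, is an existence theorem in separable Banach spaces which contains \cite[Theorem 4.1]{CZ}. It keeps the weak regularity assumptions of that theorem, and it allows $C$ and all the sets $K(x)$ to be unbounded and not locally compact. It requires no monotonicity, contraction property or asymptotic regularity. In uniformly convex spaces it requires no weak continuity of $K$ either.

The price is a condition of Kadec type on $f$, which is void in finite dimension. We show that it cannot be avoided. In a Hilbert space, for Mosco continuous constraint maps with bounded range, the following hold.
\begin{itemize}
\item For a non-zero linear objective function and a bounded closed convex set $C$, projected solutions exist for every $K$ if and only if $C$ is norm compact (Theorem \ref{sets}).
\item For a continuous convex objective function, they exist for all such $C$ and $K$ if and only if the function has the Kadec--Klee property outside the interior of its set of minimizers (Theorem \ref{opt}).
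\item For a bounded, continuous and strictly monotone operator, they exist for all such $C$ and $K$ if and only if the operator is of type $S_+$ (Theorem \ref{operators}).
\end{itemize}

Section \ref{prelim} collects the tools. In Section \ref{mosco} we introduce Mosco compact maps and approximate them from inside by maps with relatively compact range. Section \ref{results} contains the existence theorem, its comparison with earlier results, and a construction of problems without projected solutions. Section \ref{applications} deals with quasi-optimization, quasi-variational inequalities and generalized Nash games.

\section{Basic definitions and preliminaries}\label{prelim}

Throughout the paper $X$ is a \emph{separable} real Banach space with its norm topology. We write $\wto$ for weak convergence, $d(y,A)$ for the distance from $y$ to $A$, and $B_r$ for the open ball of radius $r$ about $0$. The set $C\subset X$ is non-empty, closed and convex, and
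\[
P_C(z)=\{x\in C:~\|z-x\|=d(z,C)\}.
\]
We always work in one of two settings:
\begin{itemize}
\item[(N)] $C$ carries the norm topology and is \emph{approximatively compact}, that is, for every $z\in X$, each sequence $(x_n)$ in $C$ with $\|z-x_n\|\to d(z,C)$ has a convergent subsequence;
\item[(W)] $C$ carries the weak topology and is weakly compact.
\end{itemize}
Setting (N) covers every closed convex subset of a finite-dimensional or uniformly convex space. In both settings $C$ is metrizable, closed convex hulls of compact subsets of $C$ are compact, and $P_C$ has non-empty convex values. Moreover,
\begin{itemize}
\item[(P)] if $z_n\to z$ and $x_n\in P_C(z_n)$, then a subsequence of $(x_n)$ converges in $C$ to a point of $P_C(z)$.
\end{itemize}
This follows from $\|z-x_n\|\to d(z,C)$.

Let $M$ be a metrizable space. A map $\Phi:M\tos X$ is \emph{lower semicontinuous} (lsc) if $\{u:\Phi(u)\cap V\neq\emptyset\}$ is open for every open $V\subset X$. This depends only on the closures of the values. When the values are non-empty, it means that $d(y,\Phi(\cdot))$ is upper semicontinuous for every $y$. We use two elementary facts freely (see \cite[Proposition 4.1 and Lemma 4.2]{CZ}): an lsc map remains lsc if it is intersected with a map having open graph, or if it is replaced on a closed subset of $M$ by a smaller map which is lsc on that subset.

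A \emph{face} of a closed convex set $L$ is a closed convex subset $G$ that contains every segment of $L$ having an interior point in $G$. Let $I(L)$ be the set of points of $L$ lying in no face other than $L$. If $L\neq\emptyset$, then $I(L)\neq\emptyset$ by \cite[Lemma 5.1]{Mi}. Since $[a,b[\,\subset I(L)$ for $a\in I(L)$ and $b\in L$, the set $I(L)$ is dense in $L$. Michael's class
\[
\D(X)=\{A\subset X:~A\mbox{ is convex and }I(\overline A)\subset A\}
\]
contains every convex set which is closed, or finite-dimensional, or has an interior point \cite{Mi}. We allow the empty set. This class was used for quasi-equilibrium problems in \cite{CG}.

\begin{theorem}[{Michael \cite[Theorem 3.1$'''$]{Mi}}]\label{michael}
An lsc map from a metrizable space to $X$ with non-empty values in $\D(X)$ has a continuous selection.
\end{theorem}

Consequently, a continuous selection of such a map on a closed subset extends to a continuous selection on the whole domain.

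\begin{theorem}[Fan--Glicksberg, see \cite{Fan}]\label{fan}
A set-valued self-map of a non-empty compact convex subset of a Hausdorff locally convex space has a fixed point if its graph is closed and its values are non-empty and convex.
\end{theorem}

We need two more classical theorems. By Dugundji's theorem \cite{Du}, a continuous map from a non-empty closed subset of $M$ to $X$ has a continuous extension to $M$ with values in the convex hull of its range. By Kadec's theorem \cite[Chapter II]{DGZ}, $X$ has an equivalent norm $|\cdot|$ such that
\begin{align}\label{KK}
y_n\wto y\ \mbox{ and }\ \limsup|y_n|\leq|y|\quad\Longrightarrow\quad y_n\to y.
\end{align}

\begin{lemma}\label{cut}
If $A\in\D(X)$ and $V$ is open and convex, then $A\cap V\in\D(X)$.
\end{lemma}
\begin{proof}
Put $L=\overline{A\cap V}$, so that $\overline A\cap V\subset L$, and let $a\in I(L)$. If $a\notin V$, a functional separating $a$ from $V$ attains its maximum over $L$ on a proper face containing $a$. Hence $a\in V$. Let $G$ be a face of $\overline A$ containing $a$. Then $G\cap L$ is a face of $L$, so $L\subset G$. For $b\in\overline A$ and small $t>0$ we have $a+t(b-a)\in L$, whence $b\in G$. Thus $a\in I(\overline A)\subset A$.
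\end{proof}

Finally, for a non-empty convex set $A\neq X$, the \emph{signed distance}
\[
\Delta_A(y)=d(y,A)-d(y,X\setminus A)
\]
of Hiriart-Urruty \cite{HU} is convex and $1$-Lipschitz. Indeed, it equals $d(y,A)$ if $\inte A=\emptyset$, and otherwise it equals $\sup\{\ell(y)-\sup_A\ell:\ell\in X^*,\|\ell\|=1\}$.

\section{Mosco compact maps}\label{mosco}

A map $K:C\tos X$ with non-empty closed convex values is \emph{Mosco continuous} if $K(x_n)$ converges to $K(x)$ in the sense of \cite{Mo} whenever $x_n\wto x$. That is, $d(y,K(x_n))\to0$ for all $y\in K(x)$, and weak limits of points $z_n\in K(x_n)$ belong to $K(x)$. The next notion involves no continuity and concerns only the family of the values of $K$.

\begin{definition}
A map $K:C\tos X$ with non-empty convex values is \emph{Mosco compact} if $\sup_{x\in C}d(0,K(x))<\infty$ and the following holds. For every sequence $(x_n)$ in $C$ and every bounded sequence $z_n\in K(x_n)$, there is $z\in X$ such that, along a subsequence,
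\[
z_n\wto z\quad\mbox{and}\quad d(z,K(x_n))\to0.
\]
\end{definition}

\begin{example}\label{ex-mosco}
A map $K$ with non-empty convex values is Mosco compact in each of the following cases.
\begin{enumerate}
\item $K(C)$ is relatively compact.
\item $X$ is finite-dimensional and $\sup_x d(0,K(x))<\infty$. The bound is automatic if $C$ is compact and $K$ is lsc.
\item $C$ is weakly compact, $K(C)$ is relatively weakly compact and $K$ is Mosco continuous. Indeed, along a subsequence $x_n\wto x$ and $z_n\wto z\in K(x)$.
\item $X$ is reflexive and $K(x)=m(x)+r(x)A$, where $A$ is closed and convex, $m(C)$ is relatively compact and $r(C)\subset[r_0,r_1]\subset\,]0,\infty[$. Indeed, write $z_n=m(x_n)+r(x_n)a_n$. Along a subsequence, $m(x_n)$ and $r(x_n)$ converge and $a_n\wto a\in A$. Then $m(x_n)+r(x_n)a$ converges in norm to the weak limit of $(z_n)$.
\end{enumerate}
In the last case $r$ may depend on $\|x\|$, so $K$ need not be Mosco continuous even when $m$ and $r$ are norm continuous.
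\end{example}

Intersecting an lsc map with a compact convex set usually destroys lower semicontinuity. For Mosco compact maps the compact set can be chosen so that this does not happen.

\begin{proposition}\label{reduction}
Let $K$ be lsc and Mosco compact, with values in $\D(X)$. There are compact convex sets $Z_n\subset X$ and a constant $c$ such that the maps $K_n(x)=K(x)\cap Z_n$ are lsc with non-empty values in $\D(X)$, and
\begin{align}\label{approx}
d(y,K_n(x))\leq c\,d(y,K(x))+\varepsilon_n(y)\qquad(x\in C,\ y\in X),
\end{align}
where $\varepsilon_n(y)\to0$ for each $y$.
\end{proposition}

For the proof, put $L_x=\overline{K(x)}$. Fix a norm $|\cdot|$ satisfying \eqref{KK}, and denote the corresponding distance by $d'$. The map $x\mapsto L_x$ is Mosco compact as well. In particular, bounded sequences in $L_x$ have weakly convergent subsequences, so we can choose $p(x,y)\in L_x$ with $|y-p(x,y)|=d'(y,L_x)$. There is a constant $c$ such that $\|y-p(x,y)\|\leq c\,d(y,K(x))$.

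\begin{lemma}\label{nearest}
If $W\subset X$ is compact, then $p(C\times W)$ is relatively compact.
\end{lemma}
\begin{proof}
Let $p_n=p(x_n,y_n)$ with $y_n\to y$. The sequence $(p_n)$ is bounded, since $d(0,K(\cdot))$ is bounded. Along a subsequence, $p_n\wto q$ and $d'(q,L_{x_n})\to0$. Then
\[
|y_n-p_n|\leq|y_n-q|+d'(q,L_{x_n})\to|y-q|,
\]
and \eqref{KK} gives $p_n\to q$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{reduction}]
Let $(a_j)_{j\geq1}$ be dense in $X$. For each $x$, the points $p(x,a_j)$ are dense in $L_x$. Choose $t_j\in\,]0,1[$ with $t_j\sup_x\|p(x,a_j)-p(x,0)\|\to0$. By Lemma \ref{nearest}, the set
\[
W=\{(1-t_j)p(x,0)+t_jp(x,a_j):~x\in C,\ j\geq1\}
\]
is totally bounded.

\emph{Construction.} Fix $n\geq1$. Let $Y_0$ be the closed convex hull of $W\cup p(C\times\{a_1,\dots,a_n\})$. It is compact and meets every $L_x$. Define inductively
\[
Y_{i+1}=\overline{\co}\Bigl(Y_i\cup\bigl\{\tfrac12(y+p(x,y)):~y\in Y_i,\ x\in C,\ d'(y,L_x)\leq2^{-i}\bigr\}\Bigr).
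\]
These sets are compact by Lemma \ref{nearest}, and $d'(\cdot,Y_i)\leq2^{-i-1}$ on $Y_{i+1}$. Let $Z=Z_n$ be the closure of their union. Then
\begin{align}\label{close}
d'(y,Y_i)\leq2^{-i}\quad\mbox{for all }y\in Z\mbox{ and }i\geq0,
\end{align}
so the convex set $Z$ is compact. Furthermore,
\begin{align}\label{reach}
y\in Y_i\ \mbox{ and }\ d'(y,L_x)\leq2^{-i}\quad\Longrightarrow\quad d'(y,L_x\cap Z)\leq2^{-i}.
\end{align}
Indeed, the midpoint of $y$ and $p(x,y)$ lies in $Y_{i+1}$, within $2^{-i-1}$ of both $y$ and $L_x$. Repeating this step produces a Cauchy sequence whose limit lies in $L_x\cap Z$, within $2^{-i}$ of $y$.

\emph{Lower semicontinuity.} Let $y\in L_x\cap Z$, $i\geq0$ and $t\in\,]0,1[$. Take $b\in L_x\cap Y_0$ and, by \eqref{close}, $y_i\in Y_i$ with $|y-y_i|\leq2^{-i}$. The point $y'=(1-t)y_i+tb$ belongs to $Y_i$, and
\[
d'(y',L_x)\leq(1-t)2^{-i}<2^{-i}.
\]
As $K$ is lsc, $d'(y',L_{x'})<2^{-i}$ for all $x'$ near $x$. For such $x'$, \eqref{reach} yields
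\[
d'(y,L_{x'}\cap Z)\leq|y-y'|+2^{-i}\leq2^{1-i}+t|y-b|.
\]
Since $i$ and $t$ are arbitrary, $x\mapsto L_x\cap Z$ is lsc.

\emph{The values.} Let $y\in I(L_x\cap Z)$ and let $G$ be a face of $L_x$ containing $y$. Then $G\cap Z$ is a face of $L_x\cap Z$, so $G\supset L_x\cap Z\supset L_x\cap W$. By the definition of $W$, the face $G$ contains every $p(x,a_j)$, and hence $G=L_x$. Therefore
\[
I(L_x\cap Z)\subset I(L_x)\cap Z\subset K_n(x)\subset L_x\cap Z.
\]
It follows that $K_n(x)$ has closure $L_x\cap Z$ and belongs to $\D(X)$, and that $K_n$ is lsc. Finally, $p(x,a_j)\in L_x\cap Z$ for $j\leq n$. This gives \eqref{approx} with $\varepsilon_n(y)=(1+c)\min_{j\leq n}\|y-a_j\|$.
\end{proof}

\section{Main results}\label{results}

We keep the notation of \cite{CZ}:
\[
Q(x,z)=P_C(z)\times K(x),\quad F(z)=\{y\in X:f(z,y)<0\},\quad R(x,z)=F(z)\cap K(x).
\]
Thus $\Fix(Q)=\{(x,z)\in C\times X:x\in P_C(z),\ z\in K(x)\}$. A point $x$ is a projected solution of \eqref{QEP} exactly when $(x,z)\in\Fix(Q)$ and $R(x,z)=\emptyset$ for some $z$. We write $u=(x,z)$, $u_n=(x_n,z_n)$, and so on.

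\begin{definition}
A map $H:\Fix(Q)\tos X$ satisfies the \emph{Kadec condition} if, for all $u_n\in\Fix(Q)$ with $H(u_n)\neq\emptyset$,
\[
z_n\wto z,\quad y_n\to z,\quad y_n\notin H(u_n)\qquad\Longrightarrow\qquad z_n\to z.
\]
The bifunction $f$ satisfies the Kadec condition if $H(x,z)=F(z)$ does.
\end{definition}

For $f(z,y)=|y|-|z|$ the condition follows from \eqref{KK}. In general it is a version of Browder's condition $S_+$ \cite{Br} that depends only on the sign of $f$. It holds for every $H$ if $X$ is finite-dimensional or $K(C)$ is relatively compact.

\begin{theorem}\label{main}
Let $K:C\tos X$ and $f:X\times X\to\R$. Assume that
\begin{enumerate}
\item $K$ is lsc with non-empty values in $\D(X)$;
\item $K$ is Mosco compact, and there is $\rho>\sup_xd(0,K(x))$ such that $R(x,z)\cap B_\rho\neq\emptyset$ whenever $(x,z)\in\Fix(Q)$ and $\|z\|=\rho$;
\item $\Fix(Q)$ is closed;
\item on $\Fix(Q)$, the map $R$ is lsc with values in $\D(X)$;
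\item there is a convex valued map $H$ satisfying the Kadec condition such that $R(x,z)\subset H(x,z)$ and $z\notin H(x,z)$ for all $(x,z)\in\Fix(Q)$.
\end{enumerate}
Then \eqref{QEP} has a projected solution.
\end{theorem}

\begin{remark}
The boundary condition in assumption 2 is of the usual Leray--Schauder kind. It holds vacuously for large $\rho$ if $K(C)$ or $\Fix(Q)$ is bounded. The natural choices in assumption 5 are $H=R$ and $H=F$.
\end{remark}

We first treat the case in which $R$ is cut out by an open set. The following lemma is a Galerkin argument based on Proposition \ref{reduction}. On each compact set it uses the selection method of \cite{Cu,CZ}.

\begin{lemma}\label{open}
Let $K$ be lsc and Mosco compact, with bounded range and values in $\D(X)$, and let $E=\Fix(Q)$ be closed. Let $O:E\tos X$ have open graph, and suppose that
\begin{enumerate}
\item[(a)] $z\notin\co(O(u)\cap K(x))$ for all $u\in E$;
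\item[(b)] if $u_n\in E$, $z_n\wto z$, $y_n\to z$ and $y_n\in K(x_n)\setminus O(u_n)$, then $z_n\to z$.
\end{enumerate}
Then there is $u\in E$ with $O(u)\cap K(x)=\emptyset$.
\end{lemma}
\begin{proof}
Take $Z_n$ and $K_n$ from Proposition \ref{reduction}. We claim that for each $n$ there is $u_n\in E$ with
\begin{align}\label{galerkin}
O(u_n)\cap K_n(x_n)=\emptyset.
\end{align}
Suppose that this fails for some $n$. By (P), the set $C'=\overline{\co}\,P_C(Z_n)$ is compact in $C$. Put $E'=E\cap(C'\times Z_n)$. Each point of $E'$ has an open neighborhood $U$ in $E'$ for which there is an open ball $V$ with $V\subset O(u)$ and $K_n(x)\cap V\neq\emptyset$ for all $u\in U$. By Lemma \ref{cut} and Theorem \ref{michael}, $u\mapsto K_n(x)\cap V$ has a continuous selection on $U$. A partition of unity gives a continuous map $s$ on $E'$ with
\[
s(u)\in\co(O(u)\cap K_n(x))\subset K_n(x).
\]
Since $E'$ is closed (possibly empty), $s$ extends to a continuous selection of $(x,z)\mapsto K_n(x)$ on $C'\times Z_n$. By (P) and Theorem \ref{fan}, the map $(x,z)\mapsto P_C(z)\times\{s(x,z)\}$ has a fixed point $u$. Then $u\in E'$ and $z=s(u)$, contrary to (a). The claim is proved.

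Along a subsequence, $z_n\wto z$ and $d(z,K(x_n))\to0$. By \eqref{approx} there are $y_n\in K_n(x_n)$ with $y_n\to z$. So \eqref{galerkin} and (b) give $z_n\to z$. By (P) and the closedness of $E$, we may assume that $u_n\to u\in E$.

Let $y\in K(x)$. Lower semicontinuity and \eqref{approx} provide $y'_n\in K_n(x_n)$ with $y_n'\to y$. As $y_n'\notin O(u_n)$ and $O$ has open graph, $y\notin O(u)$.
\end{proof}

In Theorem \ref{main} the sets $R(u)$ may be thin and may miss all the sets $Z_n$. The idea is that the Kadec condition confines this behaviour to a compact set, near which it can be corrected.

\begin{proof}[Proof of Theorem \ref{main}]
Suppose that there is no projected solution. Then $R$ has non-empty values on the closed set $E=\{(x,z)\in\Fix(Q):\|z\|\leq\rho\}$.

\emph{Step 1: truncation.} Put $K^\rho(x)=K(x)\cap\overline{B_\rho}$. The non-empty set $K(x)\cap B_\rho$ is dense in $K^\rho(x)$. So $K^\rho$ is lsc and, by Lemma \ref{cut}, has values in $\D(X)$.

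The map $K^\rho$ is also Mosco compact. Indeed, given $z_n\in K^\rho(x_n)$, along a subsequence we have $z_n\wto z$ and $y_n\to z$ for some $y_n\in K(x_n)$. Choose $b_n\in K(x_n)$ with $\sup_n\|b_n\|<\rho$. For fixed $t\in\,]0,1[$, the points $(1-t)y_n+tb_n$ eventually belong to $K^\rho(x_n)$. Hence $\limsup d(z,K^\rho(x_n))\leq2t\rho$, and $t$ is arbitrary. Note that $E$ is the set $\Fix(Q)$ associated with $K^\rho$.

The map equal to $R\cap B_\rho$ where $\|z\|=\rho$, and to $R$ on the rest of $E$, is lsc with non-empty values in $\D(X)$. Let $g_0$ be a continuous selection of it. Put $a=\rho-\|z\|$ and $b=\rho-\|g_0(u)\|$, so that $a\geq0$, and $b>0$ if $a=0$. Define
\[
g(u)=z+\frac{a+b^+}{a+|b|}\,(g_0(u)-z),\qquad G(u)=\{z+t(y-z):~y\in H(u),\ t>0\}.
\]
The fraction is continuous with values in $]0,1]$, and convexity of the norm gives $\|g(u)\|\leq\rho$. Thus $g$ is continuous, $G(u)$ is convex, and
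\[
g(u)\in K^\rho(x)\cap G(u),\qquad H(u)\subset G(u),\qquad z\notin G(u).
\]
In particular, $g(u)\neq z$.

\emph{Step 2: regularization.} For $u\in E$ and $y\in X$ let
\[
\varphi(u,y)=\inf_U\ \sup_{u'\in U}\Delta_{G(u')}(y),
\]
where $U$ runs over the neighborhoods of $u$ in $E$. Since $\Delta_{G(u')}(y)\leq\|y-g(u')\|$, we have
\[
\Delta_{G(u)}(y)\leq\varphi(u,y)\leq\|y-g(u)\|.
\]
So $\varphi$ is finite, and
\begin{align}\label{signs}
\varphi(u,z)\geq0,\qquad\varphi(u,g(u))\leq0.
\end{align}
By construction, $\varphi$ is upper semicontinuous in $u$. As an upper limit of convex $1$-Lipschitz functions, it is convex and $1$-Lipschitz in $y$. We claim that, for $u_n\in E$,
\begin{align}\label{Sphi}
z_n\wto z\ \mbox{ and }\ \liminf\varphi(u_n,z)\geq0\quad\Longrightarrow\quad z_n\to z.
\end{align}
To see this, choose $u_n'\in E$ with $\|z_n'-z_n\|<1/n$ and $\Delta_{G(u_n')}(z)>\varphi(u_n,z)-1/n$. Then $d(z,X\setminus G(u_n'))\to0$, so there are points $y_n\notin H(u_n')$ converging to $z$. The Kadec condition gives $z_n'\to z$, and \eqref{Sphi} follows.

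\emph{Step 3: the exceptional set.} The set
\[
N=\{u\in E:~\varphi(u,y)+d(y,K^\rho(x))\geq0\mbox{ for all }y\in X\}
\]
is closed, by upper semicontinuity. It is compact. Indeed, a sequence $(u_n)$ in $N$ has a subsequence with $z_n\wto z$ and $d(z,K^\rho(x_n))\to0$. Taking $y=z$ and using \eqref{Sphi}, we get $z_n\to z$, and (P) applies. Observe also that if $u\in E\setminus N$, the Lipschitz property gives $y\in K^\rho(x)$ with $\varphi(u,y)<0$.

\emph{Step 4: correction near $N$.} By Dugundji's theorem, $g|_N$ has a continuous extension $k:E\to X$ with relatively compact range. If $N=\emptyset$, take $k=0$. Define
\begin{align*}
\lambda(u)&=\min\bigl\{1,\ (\|z-k(u)\|-\|g(u)-k(u)\|)^+\bigr\},\\
\psi(u,y)&=\varphi(u,y)+\lambda(u)\bigl(\|y-k(u)\|-\|z-k(u)\|\bigr),
\end{align*}
and $O(u)=\{y\in X:\psi(u,y)<0\}$. The function $\lambda$ is continuous, and positive on $N$. If $\lambda(u)>0$, then $g(u)\in O(u)$ by \eqref{signs}. If $\lambda(u)=0$, then $u\notin N$ and $\psi(u,\cdot)=\varphi(u,\cdot)$. Hence
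\begin{align}\label{nonempty}
O(u)\cap K^\rho(x)\neq\emptyset\quad\mbox{for every }u\in E.
\end{align}

We check that Lemma \ref{open} applies to $K^\rho$ and $O$. The function $\psi$ is upper semicontinuous in $u$, and convex and $2$-Lipschitz in $y$. So $O$ has open graph and convex values. Since $\psi(u,z)\geq0$, condition (a) holds.

For (b), let $z_n\wto z$, $y_n\to z$ and $\psi(u_n,y_n)\geq0$. The range of $k$ is relatively compact and the norm is weakly lower semicontinuous, so
\[
\limsup\bigl(\|y_n-k(u_n)\|-\|z_n-k(u_n)\|\bigr)\leq0.
\]
Therefore $\liminf\varphi(u_n,z)=\liminf\varphi(u_n,y_n)\geq0$, and $z_n\to z$ by \eqref{Sphi}. The conclusion of Lemma \ref{open} now contradicts \eqref{nonempty}.
\end{proof}

The choice $H=R$ gives the following statement.

\begin{corollary}\label{finite}
Let $C$ be a non-empty closed convex subset of $\R^n$, with any norm. Assume that $K$ is lsc with non-empty convex values, that $\Fix(Q)$ is closed, and that on $\Fix(Q)$ the map $R$ is lsc with convex values and $f(z,z)\geq0$. If there is $\rho$ as in assumption 2 of Theorem \ref{main}, then \eqref{QEP} has a projected solution. Such a $\rho$ exists if $K(C)$ is bounded, and also if $C$ and $\Fix(Q)$ are bounded.
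\end{corollary}

The case in which both $C$ and $K(C)$ are bounded is \cite[Theorem 4.1]{CZ}. The extension is proper even for compact $C$. For instance, if $C$ is the Euclidean unit ball and $K(x)=\{z:\langle x,z\rangle\leq2\}$, then every $K(x)$ is unbounded, while $\|z\|\leq2$ on $\Fix(Q)$.

The choice $H=F$ gives the form used in the applications.

\begin{corollary}\label{usc}
Suppose that assumptions 1--3 of Theorem \ref{main} hold. Let $f$ be upper semicontinuous, quasiconvex in its second argument and non-negative on the diagonal. If $f$ satisfies the Kadec condition, then \eqref{QEP} has a projected solution.
\end{corollary}
\begin{proof}
The map $F$ has open graph and convex values, and $z\notin F(z)$. So $R$ is lsc, and its values belong to $\D(X)$ by Lemma \ref{cut}.
\end{proof}

For a separable Banach space, the assumptions of the next result are those of \cite[Theorem 3.1]{BMR} with asymptotic regularity omitted.

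\begin{corollary}\label{bmr}
Let $C$ be weakly compact, $K$ Mosco continuous and $A=K(C)$ relatively weakly compact. Assume that
\begin{enumerate}
\item for $z\in A$, $f(z,z)=0$ and $F(z)\cap A$ is convex;
\item for $y\in A$, $f(\cdot,y)$ is upper semicontinuous;
\item the functions $f(z,\cdot)$, $z\in A$, are Lipschitz on $A$ with a common constant;
\item if $z_n\wto z$ in $A$ and $\liminf f(z_n,z)\geq0$, then $z_n\to z$.
\end{enumerate}
Then \eqref{QEP} has a projected solution.
\end{corollary}
\begin{proof}
We use setting (W). The map $K$ is lsc and Mosco compact, and $\Fix(Q)$ is closed. Let $O(u)$ be the complement of $\{y\in K(x):f(z,y)\geq0\}$. The graph of $O$ is open, by assumptions 2 and 3 and the closedness of the graph of $K$. Since $O(u)\cap K(x)=R(u)$, assumption 1 gives condition (a) of Lemma \ref{open}. In the situation of (b), we have $z\in A$ by Mosco continuity and the compactness of $C$. Assumption 3 then gives $\liminf f(z_n,z)\geq0$, so $z_n\to z$. Thus Lemma \ref{open} applies.
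\end{proof}

We now discuss the new assumptions. Mosco compactness cannot be dropped. On the closed unit ball of $\ell_2$, take $K(x)=\{(\sqrt{1-\|x\|^2},x_1,x_2,\dots)\}$, the classical fixed point free map going back to Kakutani. Then $\Fix(Q)=\emptyset$, and all the other assumptions of Theorem \ref{main} hold.

The Kadec condition cannot be dropped for \emph{any} bounded non-compact $C$ in a Hilbert space. For $h:X\to\R$, put $f^h(z,y)=h(y)-h(z)$, so that $\EP(f^h,A)=\argmin_Ah$. In a Hilbert space we regard $P_C$ as a single-valued non-expansive map.

\begin{theorem}\label{sets}
Let $X$ be a Hilbert space, let $C$ be bounded, and let $h\neq0$ be a continuous linear functional. The following are equivalent:
\begin{enumerate}
\item for every Mosco continuous $K:C\tos X$ with bounded range, \eqref{QEP} with $f=f^h$ has a projected solution;
\item $C$ is norm compact.
\end{enumerate}
\end{theorem}

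This phenomenon is specific to non-self maps. If $K(C)\subset C$, then Theorem \ref{fan}, applied in the weak topology to $x\mapsto\argmin_{K(x)}h$, gives a solution without norm compactness.

All our converse results come from one construction. Call $v:\,]0,1]\to X$ a \emph{null path} if it is bounded and continuous, $\inf_t\|v(t)\|>0$, and $v(t)\wto0$ as $t\to0$. Suppose that $v_n\wto0$ and $\|v_n\|\geq a>0$ in a Hilbert space. After passing to a subsequence, $\langle v_n,v_{n+1}\rangle\geq-a^2/2$. Then, for $\mu\in[0,1]$,
\[
\|\mu v_n+(1-\mu)v_{n+1}\|^2\geq a^2\bigl(1-3\mu(1-\mu)\bigr)\geq a^2/4.
\]
So the \emph{polygonal path} with $v(1/n)=v_n$, affine between these points, is a null path with $\|v(t)\|\geq a/2$.

\begin{lemma}\label{machine}
Let $X$ be a Hilbert space, $z,w,e\in X$, and $v$ a null path. Put
\[
q(s,\tau,t)=z+(1-s)\tau w+s\,v(t),\qquad S(\tau,t)=\{q(s,\tau,t):s\in[0,1]\}.
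\]
Assume that
\begin{enumerate}
\item[(i)] for each compact $J\subset\,]0,\infty[$ and all sufficiently small $t$, no point $q(s,\tau,t)$ with $s\in[0,1/2]$ and $\tau\in J$ belongs to $\EP(f,S(\tau,t))$;
\item[(ii)] there is $\eta>0$ such that, for all sufficiently small $t$ and all $s\in[1/2,1]$,
\[
\langle e,P_C(z)-P_C(z+sv(t))\rangle\geq2\eta.
\]
\end{enumerate}
Then there is a Mosco continuous $K:C\tos X$ with bounded range for which \eqref{QEP} has no projected solution. Moreover, (ii) holds if $\|e\|=1$ and $C$ is the closed ball of radius $1$ about $z-e$.
\end{lemma}
\begin{proof}
Choose $t_j$ strictly decreasing to $0$ so that (i) holds for $J=[2^{-j-1},2^{-j}]$ and $t\leq t_j$. Let $\tau(t_j)=2^{-j}$, and let $\tau(\cdot)$ be affine between these points. Take $t_*\in\,]0,t_1]$ so small that (ii) holds and $\tau(t)\|w\|\|e\|\leq\eta$ for $t\leq t_*$.

Put $L(0)=\{z\}$ and $L(t)=S(\tau(t),t)$ for $0<t\leq t_*$. The endpoints of $L(t)$ are continuous for $t>0$. As $t\to0$, one tends to $z$ in norm and the other tends to $z$ weakly. Hence $L$ is Mosco continuous on $[0,t_*]$. By (i), (ii) and the non-expansiveness of $P_C$,
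\begin{align}\label{jump}
t>0,\quad q\in\EP(f,L(t))\quad\Longrightarrow\quad\langle e,P_C(z)-P_C(q)\rangle\geq\eta.
\end{align}
Define $K(x)=L(t(x))$, where
\[
t(x)=t_*\min\bigl\{1,\ (1-\eta^{-1}\langle e,P_C(z)-x\rangle)^+\bigr\}.
\]
Since $t(\cdot)$ is weakly continuous, $K$ is Mosco continuous. Suppose that $x$ is a projected solution. If $t(x)=0$, then $x=P_C(z)$, so $t(x)=t_*$. If $t(x)>0$, then \eqref{jump} gives $t(x)=0$. Both cases are impossible.

For the last assertion, let $b=\inf_t\|v(t)\|$. Uniformly in $s\in[1/2,1]$, we have $\|e+sv(t)\|^2\geq1+b^2/4-o(1)$. Since $P_C(z)=z$, for small $t$ the expression in (ii) equals
\[
1-\frac{1+s\langle e,v(t)\rangle}{\|e+sv(t)\|}\geq1-(1+b^2/4)^{-1/2}-o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{sets}]
Let $C$ be compact. If $z_n\wto z$, we can pass to the limit in the inequalities $\langle z_n-P_C(z_n),x-P_C(z_n)\rangle\leq0$, $x\in C$, along any subsequence on which $P_C(z_n)$ converges. Hence $P_C(z_n)\to P_C(z)$. By Mosco continuity, the self-map $z\mapsto\argmin_{K(P_C(z))}h$ of $\overline{\co}\,K(C)$ has weakly closed graph. Theorem \ref{fan} gives a fixed point $z$, and $P_C(z)$ is a projected solution.

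If $C$ is not compact, there are $c_n\wto c_0$ in $C$ with $\|c_n-c_0\|\geq a>0$. Let $v$ be the polygonal path of a suitable subsequence of $(c_n-c_0)$. Then $c_0+v(t)\in C$ and $\|v(t)\|\geq a/2$. Let $\delta$ be the diameter of $C$, and choose $z\in C$ with $\|z\|^2\geq\sup_{x\in C}\|x\|^2-a^2/32$.

Let $\mu\geq16\delta^2/a^2$, $v=v(t)$ and $p=P_C(z+\mu v)$. From $\langle z+\mu v-p,c_0+v-p\rangle\leq0$ we obtain, for small $t$ independently of $\mu$,
\[
\langle v,p-z\rangle\geq\|v\|^2+\langle v,c_0-z\rangle-\delta^2/\mu\geq\|v\|^2/2.
\]
Hence $\|p-z\|\geq a/4$, and
\[
2\langle z,z-p\rangle=\|p-z\|^2+\|z\|^2-\|p\|^2\geq a^2/32.
\]
So condition (ii) of Lemma \ref{machine} holds for $e=z$ and the null path $\tilde v=32\delta^2a^{-2}v$. Take $w$ with $h(w)=1$. For this path,
\[
h(q(s,\tau,t))-h(q(1,\tau,t))=(1-s)\bigl(\tau-h(\tilde v(t))\bigr).
\]
Since $h(\tilde v(t))\to0$, condition (i) holds too, and the lemma applies.
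\end{proof}

\section{Applications}\label{applications}

We call the pair $(C,K)$ \emph{admissible} if, in setting (N) or (W), the map $K$ is lsc and Mosco compact, with bounded range and values in $\D(X)$, and $\Fix(Q)$ is closed. An admissible pair satisfies assumptions 1--3 of Theorem \ref{main} for every $f$. In a Hilbert space, $(C,K)$ is admissible whenever $C$ is bounded and $K$ is Mosco continuous with bounded range.

\subsection{Quasi-optimization}

The quasi-optimization problem for $h:X\to\R$ is \eqref{QEP} with $f=f^h$. Recall that a quasiconvex function $h$ is \emph{semistrictly quasiconvex} if $h<\max\{h(y),h(y')\}$ on $]y,y'[$ whenever $h(y)\neq h(y')$. Convex functions have this property. We say that $h$ has the \emph{Kadec--Klee property} at $z$ if $z_n\wto z$ and $h(z_n)\to h(z)$ imply $z_n\to z$.

\begin{theorem}\label{opt}
Let $X$ be a Hilbert space, and let $h$ be continuous and semistrictly quasiconvex. The following are equivalent:
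\begin{enumerate}
\item $h$ has the Kadec--Klee property at every point outside $\inte(\argmin_Xh)$;
\item the quasi-optimization problem has a projected solution for every admissible pair;
\item it has a projected solution whenever $C$ is a closed ball and $K$ is Mosco continuous with bounded range.
\end{enumerate}
The implication $1\Rightarrow2$ holds in every separable Banach space.
\end{theorem}
\begin{proof}
Being continuous and quasiconvex, $h$ is weakly lower semicontinuous.

$1\Rightarrow2$. By Corollary \ref{usc}, it suffices to check the Kadec condition. Let $z_n\wto z$, $y_n\to z$ and $h(z_n)\leq h(y_n)$, where no $z_n$ minimizes $h$ on $X$. Then no $y_n$ does, so $z\notin\inte(\argmin_Xh)$. Moreover, $h(z)\leq\liminf h(z_n)\leq\limsup h(z_n)\leq h(z)$. Hence $z_n\to z$.

$2\Rightarrow3$ is immediate.

$3\Rightarrow1$. Suppose that $z\notin\inte(\argmin_Xh)$, $z_n\wto z$, $h(z_n)\to h(z)$ and $\inf_n\|z_n-z\|>0$. Let $v$ be the polygonal path of a suitable subsequence of $(z_n-z)$. By quasiconvexity, $\limsup_{t\to0}h(z+v(t))\leq h(z)$.

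There is $w$ such that $h(z+\tau w)>h(z)$ for all $\tau>0$. If $h(y)<h(z)$ for some $y$, then $w=z-y$ works, by semistrict quasiconvexity. Otherwise $z$ is a non-interior point of the closed convex set $\argmin_Xh$. By Baire's theorem it is not an algebraic interior point, so some open ray from $z$ misses this set.

Suppose that condition (i) of Lemma \ref{machine} fails. Then there are $t_j\to0$, $\tau_j\to\tau>0$ and $s_j\to s\leq1/2$ with $h(q(s_j,\tau_j,t_j))\leq h(z+v(t_j))$. In the limit, $h(z+(1-s)\tau w)\leq h(z)$, which is false. So (i) holds, and Lemma \ref{machine} contradicts statement 3.
\end{proof}

\subsection{Quasi-variational inequalities}

Let $T:X\tos X^*$. A point $x$ is a projected solution of the quasi-variational inequality if there are $z$ with $(x,z)\in\Fix(Q)$ and $z^*\in T(z)$ such that $\langle z^*,y-z\rangle\geq0$ for all $y\in K(x)$. We call $T$ \emph{bounded} if it maps bounded sets to bounded sets. It is \emph{of type $S_+$} if
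\[
z_n\wto z,\quad z_n^*\in T(z_n),\quad\limsup\langle z_n^*,z_n-z\rangle\leq0\qquad\Longrightarrow\qquad z_n\to z.
\]
Put $f_T(z,y)=\sup_{z^*\in T(z)}\langle z^*,y-z\rangle$.

\begin{theorem}\label{qvi}
Let $T$ be bounded, of type $S_+$ and norm-to-weak$^*$ upper semicontinuous, with non-empty convex weak$^*$ compact values. If assumptions 1--3 of Theorem \ref{main} hold for $f=f_T$, then the quasi-variational inequality has a projected solution.
\end{theorem}
\begin{proof}
For given $z_n$ and $y_n$, let $z_n^*$ attain the supremum defining $f_T(z_n,y_n)$. If $(z_n,y_n)\to(z,y)$, then
\[
\limsup f_T(z_n,y_n)=\limsup\langle z_n^*,y-z\rangle\leq f_T(z,y),
\]
so $f_T$ is upper semicontinuous. If $z_n\wto z$, $y_n\to z$ and $f_T(z_n,y_n)\geq0$, then $\langle z_n^*,z_n-z\rangle\leq\langle z_n^*,y_n-z\rangle\to0$, so $z_n\to z$. Corollary \ref{usc} gives $(x,z)\in\Fix(Q)$ with $f_T(z,\cdot)\geq0$ on $K(x)$. By the minimax theorem \cite{Si}, a single $z^*\in T(z)$ works for all $y\in K(x)$.
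\end{proof}

\begin{example}
Let $\Omega\subset\R^d$ be open and bounded, $1<p<\infty$, and $X=W^{1,p}_0(\Omega)$ with the norm $\|\nabla z\|_p$. Let $T(z)=-\Delta_pz-b(z)$, where $\Delta_p$ is the $p$-Laplacian and $b:X\to X^*$ is continuous with relatively compact range. This operator is bounded, continuous and of type $S_+$, and need not be monotone.

Let $C$ be any non-empty closed convex set. Let $K(x)=m(x)+r(x)A$ be as in Example \ref{ex-mosco}, with $m$ and $r$ norm continuous and $0\in A$. The choices $A=\{y\geq0\}$ and $A=\{|\nabla y|\leq1\}$ give obstacle and gradient constraints. The map $K$ is lsc with closed graph. Also $\langle T(z),m(x)-z\rangle<0$ for large $\|z\|$, uniformly in $x$, which gives the boundary condition. So a projected solution exists, with no smallness assumption on $m$ or $r$.
\end{example}

\begin{theorem}\label{operators}
Let $X$ be a Hilbert space, and let $T:X\to X$ be bounded, continuous and strictly monotone. The following are equivalent:
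\begin{enumerate}
\item $T$ is of type $S_+$;
\item the quasi-variational inequality has a projected solution for every admissible pair;
\item it has a projected solution whenever $C$ is a closed ball and $K$ is Mosco continuous with bounded range.
\end{enumerate}
\end{theorem}
\begin{proof}
In view of Theorem \ref{qvi}, only $3\Rightarrow1$ needs a proof. Suppose that $v_n=z_n-z\wto0$, $\|v_n\|\geq a>0$ and $\limsup\langle Tz_n,v_n\rangle\leq0$. By monotonicity, $\langle Tz_n,v_n\rangle\to0$. We may assume that $Tz_n\wto\xi$. Passing to the limit in $\langle Tz_n-Ty,z_n-y\rangle\geq0$ gives $\langle\xi-Ty,z-y\rangle\geq0$ for all $y$. Letting $y$ tend to $z$ along lines, as in Minty's argument, we get $\xi=Tz$.

Since $\langle\xi,v_n\rangle\to0$, an inductive choice of a subsequence gives
\[
\langle Tz_n,v_{n+1}\rangle\to0,\qquad\langle Tz_{n+1},v_n\rangle\to0,\qquad\langle v_n,v_{n+1}\rangle\geq-a^2/2.
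\]
Let $v$ be one half of the polygonal path of $(v_n)$. The space is infinite-dimensional, so there is $w\neq0$ with $\langle Tz,w\rangle=0$. By strict monotonicity, $\gamma(\tau)=\langle T(z+\tau w/4),\tau w\rangle$ is positive for $\tau>0$.

We verify condition (i) of Lemma \ref{machine} for $f_T$. Fix a compact $J\subset\,]0,\infty[$. Below, $o(1)$ refers to $t\to0$ and is uniform in $\tau\in J$ and $s\in[0,1/2]$. Suppose that $q=q(s,\tau,t)$ belongs to $\EP(f_T,S(\tau,t))$, and put
\[
\alpha=\langle Tq,v(t)\rangle,\qquad\beta=\langle Tq,\tau w\rangle.
\]
Testing with the endpoint $z+v(t)$ gives $\alpha\geq\beta$. If $t\in[1/(n+1),1/n]$ and $m\in\{n,n+1\}$, then
\[
\langle Tq,z_m-q\rangle\leq\langle Tz_m,v_m-sv(t)-(1-s)\tau w\rangle=o(1).
\]
The point $z+2v(t)$ is a convex combination of $z_n$ and $z_{n+1}$. Hence
\[
\alpha\leq(2-s)\alpha-(1-s)\beta=\langle Tq,z+2v(t)-q\rangle\leq o(1).
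\]
On the other hand, monotonicity at the points $q$ and $z+\tau w/4$ gives
\[
\tfrac34\alpha\geq s\alpha+(\tfrac34-s)\beta\geq\bigl\langle T(z+\tau w/4),\,sv(t)+(\tfrac34-s)\tau w\bigr\rangle\geq\tfrac14\min_J\gamma-o(1).
\]
These estimates are incompatible for small $t$. So (i) holds, and Lemma \ref{machine} contradicts statement 3.
\end{proof}

\subsection{GNEPs}

Let $X=\prod_{\nu=1}^pX_\nu$ and $C=\prod_\nu C_\nu$. In a generalized Nash equilibrium problem (GNEP), player $\nu$ has a loss function $\theta_\nu:X\to\R$ and a constraint set $K_\nu(x^{-\nu})\subset X_\nu$ depending on the strategies $x^{-\nu}$ of the others. Put $K(x)=\prod_\nu K_\nu(x^{-\nu})$. A point $x$ is a projected solution if there is $z$ with $(x,z)\in\Fix(Q)$ such that each $z^\nu$ minimizes $\theta_\nu(\cdot,z^{-\nu})$ on $K_\nu(x^{-\nu})$.

\begin{theorem}
Let $(C,K)$ be admissible. Suppose that $\theta_\nu(z)=h_\nu(z^\nu)+b_\nu(z)$ for each $\nu$, where
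\begin{enumerate}
\item $h_\nu$ is continuous and convex, and has the Kadec--Klee property at every point;
\item $b_\nu$ is weakly sequentially continuous, and convex in $z^\nu$.
\end{enumerate}
Then the GNEP has a projected solution.
\end{theorem}
\begin{proof}
As in \cite{CZ}, we use the Nikaid\^o--Isoda bifunction
\[
f(z,y)=\sum_\nu\bigl(\theta_\nu(y^\nu,z^{-\nu})-\theta_\nu(z)\bigr).
\]
It is continuous, convex in $y$ and zero on the diagonal. Let $z_n\wto z$, $y_n\to z$ and $f(z_n,y_n)\geq0$. The terms involving $b_\nu$ cancel in the limit, so $\limsup\sum_\nu h_\nu(z_n^\nu)\leq\sum_\nu h_\nu(z^\nu)$. Each $h_\nu$ is weakly lower semicontinuous. Hence $h_\nu(z_n^\nu)\to h_\nu(z^\nu)$ for every $\nu$, and $z_n\to z$.

Corollary \ref{usc} gives $(x,z)\in\Fix(Q)$ with $f(z,\cdot)\geq0$ on $K(x)$. Testing with points that differ from $z$ in one component completes the proof.
\end{proof}

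In finite dimension one may take $h_\nu=0$, which recovers the existence theorem for games in \cite[Section 5.3]{CZ}. In Hilbert spaces one may take $h_\nu=\epsilon_\nu\|\cdot\|^2$ with arbitrary $\epsilon_\nu>0$.

\end{document}
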